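\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\G}{\mathcal{G}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\expect}{\mathsf{E}}
\newcommand{\ReWeight}{\ensuremath{\mathsf{ReWeight}}}
\newcommand{\Draw}{\ensuremath{\mathsf{Draw}}}
\newcommand{\Eval}{\ensuremath{\mathsf{Eval}}}
\newcommand{\Weight}{\ensuremath{\mathsf{Weight}}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sO}{\mathsf{O}}

\begin{document}
\title{Nearly Tight Bounds for Counting with a Near-Uniform Prefix Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A near-uniform generator outputs each of the $N$ witnesses of a constraint
with probability at least $c/N$. Chakraborty, Meel and Vardi asked whether such
a generator can serve as a black box for approximate counting. We study this
question in the model of Jerrum, Valiant and Vazirani, where the generator may
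be called with any prefix of the $n$ variables fixed. For every constant $c>0$
and fixed tolerance, we give a counter and an almost-uniform generator that use
$2^{O(n^{1/3}\log^{2/3}n)}$ time and calls. For $c\le 1/4$, we prove that both
tasks need $2^{\Omega(n^{1/3})}$ calls. More generally, for
$2^{-n/\log^2 n}\le c\le 1/4$, the optimal exponent in this model is
$(n\log^2(1/c))^{1/3}$, up to a factor $O(\log^{2/3}n)$.
\end{abstract}

\section{Introduction}

Constrained random testing needs random solutions, or \emph{witnesses}, of
large constraints. For finding bugs, it is enough that no witness is much less
likely than it would be under the uniform distribution. Generators with this
one-sided guarantee are called \emph{near-uniform}. Examples are the XOR-based
samplers of Gomes, Sabharwal and Selman~\cite{GSS} and the algorithm
$\mathsf{UniWit}$ of Chakraborty, Meel and Vardi~\cite{CMVa}, whose stated
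guarantee is one eighth of the uniform probability.

Other applications, such as probabilistic inference, need the number of
witnesses. Jerrum, Valiant and Vazirani~\cite{JVV} showed how to estimate this
number by calling a very accurate generator with more and more variables fixed.
Their argument breaks down for a near-uniform generator, most of whose output
may be arbitrarily biased. Chakraborty, Meel and Vardi noted this and left open
whether a near-uniform generator can be used as a black box for
counting~\cite[Section~3]{CMVb}. In quantitative form, the question is:
\emph{how many calls to a near-uniform generator does it take to count
witnesses approximately, or to sample them almost uniformly?}

The permitted calls matter. A generator that accepts every CNF formula decides
SAT, and counting then follows by hashing~\cite{Sto,JVV}. That argument makes
no use of near-uniformity and does not extend to general self-reducible
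problems. We therefore allow the calls that the reduction of~\cite{JVV} makes:
the generator may be run with any prefix of the $n$ variables fixed.

Earlier work on imperfect oracles falls into two groups. In the first, the
oracle reports numbers, such as rough counts~\cite{SJ,GMR} or unnormalized
density ratios~\cite{BS}. Here errors can often be corrected at polynomial
cost. In the second, the oracle only produces samples. The published counters
that we know of then either need an error that shrinks polynomially with
$n$~\cite{JVV}, or guarantee only a lower bound on the count~\cite{GHSS}. For a
near-uniform generator, a direct use of importance sampling costs
$2^{O(\sqrt n)}$ calls (Section~\ref{sec:alg}).

We show that the right exponent is the cube root. Suppose that each witness is
generated with at least $c$ times its uniform probability, where
$2^{-n/\log^2 n}\le c\le 1$, and put $g=\lceil\log(4/c)\rceil$.
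\begin{itemize}
\item Approximate counting and almost-uniform generation, with any fixed
tolerance, are possible in time
$2^{O((n\,g\,(g+\log n)\log n)^{1/3})}$
(Theorems~\ref{thm:count} and~\ref{thm:gen}).
\item If $c\le 1/4$, both tasks need $2^{\Omega((n g^2)^{1/3})}$ calls in the
prefix model (Theorem~\ref{thm:lower}).
\end{itemize}
For the constant $c=1/8$ of~\cite{CMVa}, the number of calls is therefore
$2^{\widetilde\Theta(n^{1/3})}$. The upper bound applies to every problem that
has a polynomial-time near-uniform generator under all prefix restrictions and
a polynomial-time test for witnesses. The lower bound is an unconditional
statement about queries. It does not restrict algorithms that inspect the
constraint or the code of the generator.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:related} reviews
the closest algorithms. Section~\ref{sec:alg} presents and analyzes our counter.
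Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:end} lists
what remains open.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and $\log$ has base $2$. Let $R\subseteq\{0,1\}^n$ be a set
of witnesses. For a string $v$ of length at most $n$, let $R_v$ be the set of
witnesses with prefix $v$. Put $N(v)=|R_v|$ and $N=|R|$.

A \emph{$c$-near-uniform prefix generator} for $R$ is a randomized procedure
$\G$ that, on input $v$, returns an element of $R_v$ or the failure symbol
$\bot$, and satisfies
\[
  \prob[\G(v)=y]\ \ge\ c/N(v)\qquad\text{for all } y\in R_v .
\]
Different calls use independent randomness. Nothing else is assumed. In
particular, the output probabilities are unknown, and the distributions for
different prefixes need not be consistent with each other.

Our algorithms know $n$ and $c$. A \emph{query} is a call to $\G$ or a test of
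membership in $R$, and takes unit time. A number is \emph{within a factor $f$}
of $N$ if it lies in $[N/f,fN]$. For nonempty $R$, an \emph{almost-uniform
generator with tolerance $\varepsilon$} returns a witness or $\bot$, returns a
witness with probability bounded below by an absolute constant, and gives any
two witnesses probabilities within a factor $1+\varepsilon$ of each other.

\section{Related Algorithms in Prior Work}\label{sec:related}

The counter of Jerrum, Valiant and Vazirani~\cite{JVV} walks from the empty
prefix to a witness. At a prefix $v$ it calls the generator many times, chooses
the more frequent next bit $a$, and uses the frequency as an estimate of
$N(va)/N(v)$. The true ratios along the walk multiply to $1/N$. The errors also
multiply, so a constant bias at each step can produce an error of
$2^{\Theta(n)}$.

Sinclair and Jerrum~\cite{SJ} showed that errors need not accumulate when the
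oracle is a \emph{counter}. If all the $N(v)$ can be approximated within a
polynomial factor, then a random walk on the tree of prefixes gives
approximations of any accuracy in polynomial time.
Theorem~\ref{thm:lower} shows that this has no black-box analogue for
near-uniform generators.

Knuth's estimator~\cite{Knu} draws a string $y$ with a known probability
$\varphi(y)>0$, and returns $1/\varphi(y)$ if $y\in R$ and $0$ otherwise. Its
mean is $N$. An average of about $\Gamma$ such values is accurate if
$\varphi(y)\ge 1/(\Gamma N)$ for nearly all witnesses; see~\cite{CD}. Our
algorithm ends with this estimator, and its main work is to construct $\varphi$.

The construction borrows two ideas. As in $\mathsf{SampleCount}$~\cite{GHSS},
we use an untrusted sampler inside an estimate that, by Markov's inequality, is
rarely too large. As in the cross-entropy method~\cite{Rub} and nested rollout
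policy adaptation~\cite{Ros}, we repeatedly shift weight toward choices that
score well. The new point is that the first idea forces the second to make
progress at many depths of the tree at once.

\section{The ReWeight Algorithm: Design and Analysis}\label{sec:alg}

Assume $2^{-n/\log^2n}\le c\le1$. Define
\begin{gather*}
 g=\lceil\log(4/c)\rceil,\qquad \lambda=g+\lceil\log n\rceil,\qquad
 X=(n\,g\,\lambda\log n)^{1/3},\\
 k=\lceil X\rceil,\qquad r=\lceil X/(g\log n)\rceil,\qquad
 m=\lceil X/\lambda\rceil,\qquad n'=krm\ge n .
\end{gather*}
The assumption on $c$ gives $\lambda^2\log^2n=O(ng)$, that is,
$\lambda\log n=O(X)$. Hence $k$, $rg\log n$ and $m\lambda$ are all $O(X)$, and
$n'=O(n)$. Append zeros to all witnesses to make their length $n'$. We divide
the $n'$ positions into $m$ \emph{segments}, each made of $r$ \emph{blocks} of
$k$ bits.

Our first observation is that the behaviour of $\G$ on one block can be learned.
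Let $T=2^k\lceil 8(n'+6)/c\rceil$. For a string $u$ with $|u|<n'$ that ends at a
block boundary, call $\G(u)$ a total of $T$ times. For $z\in\{0,1\}^k$, let
$T_z$ count the outputs with prefix $uz$, and define the distribution
\[
  p(z\mid u)=\frac{T_z+2^{-k}T}{\sum_{z'}T_{z'}+T}.
\]

\begin{lemma}\label{lem:base}
With probability at least $0.99$, we have $N(uz)\le 2^g\,p(z\mid u)\,N(u)$ for
all $u$ and $z$.
\end{lemma}
\begin{proof}
We may assume $N(u)>0$. Put $x=N(uz)/N(u)$. The denominator of $p$ is at most
$2T$. If $x\le2^{-k}$, then $p(z\mid u)\ge x/2$. Otherwise, each call
contributes to $T_z$ with probability at least $cx$. By the Chernoff bound,
$T_z\ge cxT/2$ except with probability $e^{-cxT/8}\le e^{-n'-6}$, and then
$p(z\mid u)\ge cx/4$. There are at most $2^{n'+1}$ strings $uz$.\qed
\end{proof}

Drawing a string block by block from $p$ loses a factor of at most $2^g$ per
block. With a free choice of $k$, Knuth's estimator therefore costs
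$2^{O(k+gn/k+\lambda)}$, which at best is $2^{O(\sqrt{gn})}$.

To do better, we work with segments. A \emph{node} is a string that ends at a
segment boundary. The nodes form a tree of depth $m$ whose root is the empty
string. For a child $w$ of $v$, let $\mu_0(w)>0$ be the product of the $r$
values of $p$ leading from $v$ to $w$. These weights sum to $1$ over the children
of $v$. With $\Lambda=2^{gr}$, the event of Lemma~\ref{lem:base} gives
\begin{equation}\label{eq:limit}
  N(w)\le\Lambda\,\mu_0(w)\,N(v)\qquad\text{for every child $w$ of $v$.}
\end{equation}
The total loss is $\Lambda^m$. We want to repair the $m$ segments simultaneously,
so that their costs do not multiply.

The algorithm proceeds in \emph{sweeps}. A sweep computes, from the leaves
upward, an estimate of each $N(v)$ whose mean is at most $N(v)$. The
\emph{score} of a child is its estimate divided by its weight. A child is
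\emph{boosted}, meaning that its weight is increased, if it outscores a random
sample of its siblings.

Now follow the path of a witness whose weight is far too small. Across an
unboosted edge, the score passes to the parent with little loss. If this
happened on every edge, the estimate at the root would be too large, so some
edge is boosted. One boosted edge per sweep would be too slow, and this is where
we use $\G$ again. Its outputs find children that score at least as well as the
child on a typical witness, so the score also crosses a boosted edge, at an
extra loss of only $\Lambda$. Hence \emph{many} edges must be boosted in the same
sweep.

The remaining parameters are the boost factor $A$, the number of sweeps $J$, the
sample size $B$ and the number of final trials $t$:
\begin{gather*}
 A=2^\lambda,\qquad \kappa=\lceil gr/\lambda\rceil,\qquad
 J=1+\lceil\kappa\ln(m\kappa)\rceil,\qquad \eta=\frac1{100n},\\
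 \beta=\frac{\eta}{AmJ},\qquad B=\Big\lceil\frac{n'+J+100}{\beta}\Big\rceil,\qquad
 \Gamma=100J(2B)^m,\qquad t=400n^2\Gamma .
\end{gather*}
Since $m\kappa\le n'$, we have $J\lambda=O((gr+\lambda)\log n)=O(X)$. Also
$\log B=O(\lambda)$.

\begin{tabbing}
xxx \= xx \= xx \= \kill
{\bfseries Algorithm} $\ReWeight(\G,n,c)$:\\
1:\> {\bfseries for} $j=1,\dots,t$\\
2:\>\> $v\leftarrow$ root; $M\leftarrow1$;\\
3:\>\> {\bfseries do} $m$ times: $v\leftarrow\Draw(J,v)$;
       $M\leftarrow M\cdot\Weight(J,v)$;\\
4:\>\> $\xi_j\leftarrow 1/M$ if $v\in R$, and $0$ otherwise;\\
5:\> {\bfseries return} $(\xi_1+\dots+\xi_t)/t$;\\[4pt]
{\bfseries Procedure} $\Weight(s,w)$: \quad /* $v$ is the parent of $w$ */\\
6:\> {\bfseries if} $s=0$ {\bfseries return} $\mu_0(w)$;\\
7:\> $\mu\leftarrow\Weight(s-1,w)$; $(e,\cdot)\leftarrow\Eval(s-1,w)$;
     $(\cdot,\tau)\leftarrow\Eval(s-1,v)$;\\
8:\> {\bfseries if} $e/\mu>\tau$ {\bfseries return} $A\mu$
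     {\bfseries else return} $\mu$;\\[4pt]
{\bfseries Procedure} $\Draw(s,v)$:\\
9:\> {\bfseries if} $s=0$, extend $v$ by $r$ blocks drawn from $p$ and
     {\bfseries return} the result;\\
10:\> {\bfseries loop}\\
11:\>\> $w\leftarrow\Draw(s-1,v)$;\\
12:\>\> with probability $\Weight(s,w)/(A\cdot\Weight(s-1,w))$,
        {\bfseries return} $w$;\\[4pt]
{\bfseries Procedure} $\Eval(s,v)$: \quad /* computed once and stored */\\
13:\> {\bfseries if} $v$ is a leaf, {\bfseries return} $(1,0)$ if $v\in R$ and
      $(0,0)$ otherwise;\\
14:\> $U\leftarrow$ the results of $B$ calls to $\Draw(s,v)$;\\
15:\> call $\G(v)$ $B$ times; $V\leftarrow$ the children of $v$ that are
      prefixes of outputs;\\
16:\> {\bfseries for} $w\in U\cup V$: $(e,\cdot)\leftarrow\Eval(s,w)$;
      $\score(w)\leftarrow e/\Weight(s,w)$;\\
17:\> $\tau\leftarrow\max_{w\in U}\score(w)$;
      $\sigma\leftarrow\max_{w\in V}\score(w)$, or $0$ if $V$ is empty;\\
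18:\> {\bfseries return} $\big(\max(\tau,\sigma/\Lambda)/(2B),\ \tau\big)$;
\end{tabbing}

\noindent{\bfseries Implementation issues:}
Each distribution $p(\cdot\mid u)$ and each value $\Eval(s,v)$ is computed when
first needed and then stored. Give each such entry its own independent source
of randomness, which also supplies its calls to $\G$ and $\Draw$. The entries
then do not depend on the order in which they are requested. So in analyzing
the output we may regard them as defined on the whole tree, although the
algorithm computes only a few of them. Arithmetic is exact. Every nonzero weight
and estimate is a product of polynomially many rationals of polynomial length.

\medskip
\noindent{\bfseries Analysis of \ReWeight:}
Write $\mu_s(w)=\Weight(s,w)$ and $(e_s(v),\tau_s(v))=\Eval(s,v)$, and let
$\sigma_s(v)$ be the value of $\sigma$ in line 17. For every node $w$ other than
the root, put $\score_s(w)=e_s(w)/\mu_s(w)$. The edge from $v$ to $w$ is
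\emph{boosted in sweep $s$} if $\score_s(w)>\tau_s(v)$.

Let $Z_s(v)$ be the sum of $\mu_s(w)$ over the children of $v$. Weights never
decrease, so $Z_s(v)\ge1$. Lines 10--12 are rejection sampling, so by induction
$\Draw(s,v)$ returns $w$ with probability $\pi_s(w)=\mu_s(w)/Z_s(v)$. The weights
$\mu_s$ are determined by $p$ and the sweeps before $s$. Given these, the samples
in lines 14--15 of $\Eval(s,v)$ are independent of the scores $\score_s$ of the
children of $v$.

\begin{theorem}\label{thm:count}
Let $2^{-n/\log^2n}\le c\le1$. For every $R\subseteq\{0,1\}^n$ and every
$c$-near-uniform prefix generator for $R$, algorithm {\ReWeight} runs in
expected time $2^{O(X)}$. With probability at least $0.9$, its output is within
a factor $1+1/n$ of $N$.
\end{theorem}

If $R$ is empty, the output is $0$. In the next four lemmas we assume that $R$
is nonempty and fix a $p$ satisfying~\eqref{eq:limit}. The first says that the
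estimates are not too large.

\begin{lemma}\label{lem:sound}
With probability at least $0.99$, we have $e_s(\mathrm{root})\le100JN$ for all
$s<J$.
\end{lemma}
\begin{proof}
Condition on the sweeps before $s$. We show $\expect[e_s(v)]\le N(v)$ by
induction on the height of $v$. Equality holds at the leaves. At an internal
node, a sample from line 14 has expected score at most
\[
  \sum_w\pi_s(w)\frac{N(w)}{\mu_s(w)}=\frac{N(v)}{Z_s(v)}\le N(v).
\]
By~\eqref{eq:limit} and $\mu_s\ge\mu_0$, every fixed child has expected score at
most $\Lambda N(v)$. The same bound therefore holds for a sample from line 15,
whatever its distribution. Bounding the maximum in line 18 by a sum gives
$\expect[e_s(v)]\le(BN(v)+BN(v))/(2B)=N(v)$. Now apply Markov's inequality and a
union bound over $s$.\qed
\end{proof}

The second says that boosting adds very little total weight.

\begin{lemma}\label{lem:mass}
With probability at least $0.99$, we have $Z_J(v)\le\exp(\eta/m)$ for all
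internal nodes $v$.
\end{lemma}
\begin{proof}
Fix $s<J$, the earlier sweeps, and the scores of the children of $v$. Let $x$ be
the largest score with $\pi_s\{w:\score_s(w)\ge x\}>\beta$. Except with
probability $(1-\beta)^B$, some sample from line 14 has score at least $x$. In
that case every boosted child has score greater than $x$, so the boosted
children have $\pi_s$-mass at most $\beta$. Then
$Z_{s+1}(v)\le(1+A\beta)Z_s(v)$. There are at most $J2^{n'}$ pairs $(s,v)$, and
$J2^{n'}\exp(-\beta B)<0.01$. Finally, $Z_0(v)=1$ and $JA\beta=\eta/m$.\qed
\end{proof}

Call a witness \emph{covered} if $\score_s(w)\le\sigma_s(v)$ for every edge
$(v,w)$ on its path and every $s<J$.

\begin{lemma}\label{lem:cover}
With probability at least $0.99$, all but at most $\eta N$ witnesses are covered.
\end{lemma}
\begin{proof}
Choose a witness uniformly, independently of the algorithm. Fix a sweep $s$ and
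a depth. Condition on the node $v$ of the witness at that depth and on the
scores of the children of $v$. The next node $w$ has distribution $N(w)/N(v)$.

Let $f(w)$ be the fraction of $R_v$ lying below children whose score is at least
$\score_s(w)$. Then $\prob[f(w)\le x]\le x$ for all $x\in[0,1]$. By
near-uniformity, each call in line 15 reaches such a child with probability at
least $cf(w)$. Therefore
\[
 \prob[\score_s(w)>\sigma_s(v)]\le\expect\big[(1-cf(w))^B\big]
 \le\int_0^1(1-cx)^B\,dx\le\frac1{cB}.
\]
The expected fraction of uncovered witnesses is thus at most
$mJ/(cB)\le\eta/(100Ac)\le\eta/100$. Apply Markov's inequality.\qed
\end{proof}

For a leaf $y$, let $M_s(y)$ be the product of the weights $\mu_s$ along its
path. The next lemma is the main step.

\begin{lemma}\label{lem:progress}
If the event of Lemma~\ref{lem:sound} holds, then $M_J(y)\ge1/(\Gamma N)$ for
every covered witness $y$.
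\end{lemma}
\begin{proof}
Let $b_s$ be the number of edges on the path of $y$ that are boosted in sweep
$s$. On an unboosted edge $(v,w)$ we have $\score_s(w)\le\tau_s(v)$. On a boosted
edge we still have $\score_s(w)\le\sigma_s(v)$, since $y$ is covered. Line 18
gives, in the two cases,
\[
  e_s(v)\ge\frac{e_s(w)}{2B\mu_s(w)}\qquad\text{and}\qquad
  e_s(v)\ge\frac{e_s(w)}{2B\Lambda\mu_s(w)} .
\]
Multiplying along the path and using $e_s(y)=1$, we obtain
\[
  100JN\ \ge\ e_s(\mathrm{root})\ \ge\ \frac1{(2B)^m\Lambda^{b_s}M_s(y)} .
\]
Define the deficit $d_s=-\log(\Gamma NM_s(y))$. The last inequality and line 8
give
\[
  d_s\le b_s\,gr\le b_s\kappa\lambda
  \qquad\text{and}\qquad d_{s+1}=d_s-b_s\lambda .
\]
So the deficit never increases. If $d_s>0$, then $b_s\ge1$, and both
$d_{s+1}\le(1-1/\kappa)d_s$ and $d_{s+1}\le d_s-\lambda$ hold.

By~\eqref{eq:limit}, $d_0\le mgr\le m\kappa\lambda$. Since
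$J-1\ge\kappa\ln(m\kappa)$, we get $d_{J-1}\le\lambda$, and hence $d_J\le0$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:count}]
\emph{Accuracy.} The events of Lemmas~\ref{lem:base}--\ref{lem:cover} hold
together with probability at least $0.96$. Fix stored entries for which they
hold. The $t$ trials are then independent. By Lemma~\ref{lem:mass}, each trial
ends at $y$ with probability between $\exp(-\eta)M_J(y)$ and $M_J(y)$.

Write $\xi_j=\xi_j'+\xi_j''$, where the two terms are the contributions of
covered and uncovered witnesses. By Lemmas~\ref{lem:cover}
and~\ref{lem:progress},
\[
 (1-2\eta)N\le\expect[\xi_j']\le N,\qquad 0\le\xi_j'\le\Gamma N,\qquad
 \expect[\xi_j'']\le\eta N .
\]
So $\xi_j'$ has variance at most $\Gamma N^2$. By Chebyshev's inequality, the
average of the $\xi_j'$ is within $N/(4n)$ of its mean, except with probability
$16n^2\Gamma/t=0.04$. By Markov's inequality, the average of the $\xi_j''$ is at
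most $N/(2n)$, except with probability $0.02$. The output then lies between
$(1-0.27/n)N$ and $(1+0.75/n)N$, so it is within a factor $1+1/n$ of $N$.

\emph{Time.} Let $v$ have height $i$, and let $w$ denote a child of $v$. Give
the calls $\Weight(s,w)$, $\Draw(s,v)$ and $\Eval(s,v)$ the \emph{ranks} $3s+i$,
$3s+i+1$ and $3s+i+2$. Each procedure makes only calls of smaller rank, and no
rank exceeds $3J+m+2$.

A call to {\Eval} makes at most $5B$ recursive calls, and a call to {\Weight}
makes at most $3$. Each iteration of the loop in {\Draw} makes $3$ calls and is
the last with probability at least $1/A$, whatever the history. Note that
$3A\le5B$. Apart from recursion, a call takes expected time
$(B+T)\,\mathrm{poly}(n)$. By induction on $\rho$, a call of rank $\rho$ takes
expected time at most $(5B+1)^{\rho+1}\,T\,\mathrm{poly}(n)$, conditioned on any
history. The logarithm of the total expected time is therefore
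\[
  O\big(\log t+\log T+(J+m)\log B\big)=O(k+m\lambda+J\lambda)=O(X).
\]
\qed
\end{proof}

The standard argument of~\cite{JVV} now gives any tolerance, as well as a
generator.

\begin{theorem}\label{thm:gen}
Under the hypotheses of Theorem~\ref{thm:count}, let $R$ be nonempty and
$0<\varepsilon\le1$. Then $N$ can be estimated within a factor $1+\varepsilon$,
with probability at least $3/4$, in expected time $2^{O(X)}/\varepsilon^2$. There
is also an almost-uniform generator with tolerance $\varepsilon$ that runs in
expected time $2^{O(X)}\log(2/\varepsilon)$.
\end{theorem}
\begin{proof}
For any prefix $v$, the generator $\G$ provides a $c$-near-uniform prefix
generator for $R_v$. Let $\widetilde N(v)$ be the median of
$O(n+\log(1/\delta))$ runs of {\ReWeight} on $R_v$, computed on demand and
stored. With probability at least $1-\delta$, every $\widetilde N(v)$ is within a
factor $1+1/n$ of $N(v)$. Call this event \emph{good}.

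Walk down from the empty prefix, choosing each bit $a$ with probability
proportional to $\widetilde N(va)$, and fail if both estimates vanish. In the
good event, the walk ends at a witness, and it reaches each $y\in R$ with a
known probability $\varphi(y)$ within a factor $e^2$ of $1/N$. Then
$1/\varphi(y)$ has mean $N$ and is at most $e^2N$. For the counter, take
$\delta=1/10$ and average over $O(1/\varepsilon^2)$ walks.

For the generator, take $\delta=\varepsilon2^{-n-6}$ and make one walk. If it
ends at $y\in R$, output $y$ with probability
$\min\{1,\,1/(16\widetilde N(\mathrm{root})\varphi(y))\}$. In the good event the
second term is at most $1$. This event therefore contributes the same
probability, at least $1/(64N)$, to every witness. Its complement contributes at
most $\delta\le\varepsilon/(64N)$.\qed
\end{proof}

\section{A Nearly Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
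There are constants $a>0$ and $n_0$ with the following property. Let $n\ge n_0$,
let $2^{-n/\log^2n}\le c\le1/4$, and put $q=2^{a(n\log^2(1/c))^{1/3}}$. No
randomized algorithm that makes at most $q$ queries achieves either of the
following for every nonempty $R\subseteq\{0,1\}^n$ and every $c$-near-uniform
prefix generator for $R$:
\begin{enumerate}
\item[(i)] an estimate within a factor $q$ of $N$, with probability at least
$2/3$;
\item[(ii)] an output within total variation distance $1/3$ of the uniform
distribution on $R$.
\end{enumerate}
This holds even if $\G(v)$ never fails when $R_v$ is nonempty.
\end{theorem}

We construct a heavy and a light random set of witnesses, in $m$ stages. In each
stage, the light set has most of its witnesses in rare planted copies of a part
of the heavy set. An exact sample that crosses a whole stage therefore tends to
look the same in both. An algorithm can avoid the planted copies by fixing a
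prefix inside the stage, but then the generator spends its permitted bias on
hiding the way into the next stage. The parameters of this section are
independent of those of Section~\ref{sec:alg}.

\medskip
\noindent{\bfseries The witness sets:}
Put
\[
 b=\lfloor\tfrac12\log(1/c)\rfloor,\quad K=2^b,\quad
 m=\lfloor(n/(11b))^{1/3}\rfloor,\quad k=mb,\quad \rho_s=4m+1-3s .
\]
Then $K\ge2$, $K^{-2}\ge c$, and $mb=\Omega((n\log^2(1/c))^{1/3})$ for large $n$.
Choose $a$ and $n_0$ so that $q\le K^{m/2}/100$.

A string consists of one \emph{selector} bit, then \emph{stages} numbered
$m,m-1,\dots,1$, and then a \emph{tail} of $4mb$ bits. Stage $s$ has $\rho_s+1$
\emph{rounds}. A round is $k$ \emph{padding} bits followed by $b$ \emph{branch}
bits. The total length is at most $1+m(4m-1)(m+1)b+4mb\le11m^3b\le n$, and any
remaining positions are forced to be $0$.

A \emph{gate} is a prefix that ends just before the branch bits of a round. It is
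a \emph{hiding gate} in the last round of a stage and a \emph{planting gate}
otherwise. Each gate $u$ has an independent uniform \emph{secret}
$z_u\in\{0,1\}^b$. A \emph{stem} is a prefix that ends just before the tail.

Prefixes carry a state: heavy ($\sH$), light ($\sL$) or out ($\sO$). The two
one-bit prefixes have prescribed \emph{initial states} in $\{\sH,\sL\}$. Padding
does not change the state. The branch bits after a gate change it as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
\ Gate\ & \ State at the gate\ & \ Branch $z_u$\ & \ Other branches\ \\\hline
\ planting\ & $\sH$ & $\sH$ & $\sH$\\
\ planting\ & $\sL$ & $\sL$ & $\sO$\\
\ planting\ & $\sO$ & $\sO$ & $\sO$\\\hline
\ hiding & $\sH$ or $\sL$ & $\sH$ & $\sL$\\
\ hiding & $\sO$ & $\sL$ & $\sL$\\\hline
\end{tabular}
\end{center}
Thus every stage ends in state $\sH$ or $\sL$. A stem in state $\sH$ forms a
witness with each of its $K^{4m}$ tails. A stem in state $\sL$ does so only with
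the all-zero tail. At a gate or a round boundary, $N(v)$ depends only on the
length and state of $v$, and not on the secrets.

\begin{lemma}\label{lem:sizes}
A one-bit prefix in state $\sH$ has at least $K^m$ times as many witnesses as one
in state $\sL$. If a prefix begins a stage in state $\sL$, then at most a $1/K$
fraction of its witnesses enter state $\sO$ in that stage.
\end{lemma}
\begin{proof}
Let $h_s$ and $l_s$ be the average number of witnesses per stem below a prefix in
state $\sH$ and $\sL$, respectively, with $s$ whole stages remaining. Put
$p_s=K^{-\rho_s}$, so that $p_s=K^3p_{s-1}$. Then $h_0=K^{4m}$, $l_0=1$, and
\[
 h_s=\frac{h_{s-1}+(K-1)l_{s-1}}K,\qquad l_s=p_sh_s+(1-p_s)l_{s-1}.
\]
The last term accounts for the witnesses that enter state $\sO$.

We claim that $l_s\le Kp_sh_s$. Equality holds for $s=0$. If the claim holds for
$s-1$, then $l_{s-1}\le Kp_{s-1}h_{s-1}\le K^2p_{s-1}h_s=p_sh_s/K$. This proves
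the second assertion of the lemma, and gives
$l_s\le(1+1/K)p_sh_s\le Kp_sh_s$. The first assertion follows from
$Kp_m=K^{-m}$.\qed
\end{proof}

\noindent{\bfseries The generator:}
On input $v$, the generator extends $v$ to a stem from left to right, unless $v$
already contains a stem. It then returns a uniform witness extending the
current string, or $\bot$ if there is none. Missing selector and padding bits
are chosen uniformly. Missing branch bits are also chosen uniformly in two
cases:
\begin{itemize}
\item in a round that $v$ has begun but not completed;
\item in the last round of the first stage that $v$ has not completed.
\end{itemize}
At every other gate $u$, the generator takes a \emph{guided} step: it chooses
branch $z$ with probability $N(uz)/N(u)$.

An exactly uniform generator would choose padding bits, guided steps and tails
in the same way. At most two other choices are made, counting the selector bit
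if $v$ is empty. Each gives every outcome probability at least $1/K$. So each
$y\in R_v$ has probability at least $K^{-2}/N(v)\ge c/N(v)$. Every stem has a
witness, so the generator fails only when $R_v$ is empty.

\medskip
\noindent{\bfseries Reduction to reading stems:}
Given the secrets, assign each gate $u$ an independent \emph{pointer} $a_u$ with
$\prob[a_u=z]=N(uz)/N(u)$. Let $\G^*$ be the version of $\G$ in which every
guided step follows the pointer.

\begin{lemma}\label{lem:pointer}
Replacing $\G$ by $\G^*$ changes the output distribution of a $q$-query algorithm
by at most $q^22^{-k}/2$ in total variation.
\end{lemma}
\begin{proof}
We can implement $\G$ by following the pointer on the first guided step at each
gate, and sampling afresh on later ones. This agrees with $\G^*$ until two calls
take guided steps at the same gate. The first guided gate of a call ends in $k$
fresh uniform bits. It therefore lies on the path of a given earlier output with
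probability at most $2^{-k}$. If it lies on no earlier path, then neither does
any gate below it. Sum over pairs of calls.\qed
\end{proof}

Call a hiding gate \emph{exposed} if its path follows the pointers at all
planting gates of its stage. The \emph{public data} are the pointers of all
planting gates and of all exposed hiding gates. If $\G^*$ takes a guided step at
a hiding gate, then the same call took guided steps throughout that stage, so
the gate is exposed. Hence a call to $\G^*$, like a membership test, can be
answered from the public data and the state of a single stem.

We next describe the states given the public data. At a gate $u$, the pointer
equals the secret with probability $\theta=N(uz_u)/N(u)$, and is otherwise
uniform on the remaining branches. The number $\theta$ depends only on the length
and state of $u$. Since the secret is uniform, the same joint distribution
arises in the opposite order. First draw all pointers independently and
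uniformly. Then, from the top down, set $z_u=a_u$ with probability $\theta$, and
otherwise choose $z_u$ uniformly among the remaining branches.

In particular, the distribution of the public data does not depend on the
initial states. Given the public data, the following hold.
\begin{enumerate}
\item[(P1)] Disjoint subtrees are independent given the states of their roots.
\item[(P2)] The secret of an unexposed hiding gate is uniform, whatever its
state.
\item[(P3)] If a stage begins in state $\sL$, then any fixed exposed hiding gate
below it in that stage is in state $\sO$ with probability at most $1/K$.
\end{enumerate}
For (P3), the probability of staying in state $\sL$ is the product of the values
$\theta$ for state $\sL$ over the planting rounds. This product is also the
fraction of witnesses that stay in state $\sL$, so Lemma~\ref{lem:sizes} applies.

\medskip
\noindent{\bfseries A bound for adaptive queries:}
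It remains to show that reading a few stems reveals little. We compare squared
Hellinger distance with query cost, as Ben-David and Blais~\cite{BB} do, but
give each coordinate its own weight.

Let $P$ and $Q$ be distributions on $\{0,1\}^I$, with $I$ finite. For a node $x$
of a decision tree, let $P(x)$ and $Q(x)$ be the probabilities of reaching it,
and put $W(x)=\sqrt{P(x)Q(x)}$. An internal node $x$ queries a coordinate $i_x$
and has children $x0$ and $x1$. By Cauchy--Schwarz, $W(x)\ge W(x0)+W(x1)$. The
squared Hellinger distance between the two distributions of the leaf reached is
\[
  D=1-\sum_{x\text{ leaf}}W(x)=\sum_{x\text{ internal}}\big(W(x)-W(x0)-W(x1)\big).
\]
Call $\alpha:I\to[0,\infty)$ a \emph{bound} for $(P,Q)$ if every decision tree
satisfies
\begin{equation}\label{eq:bound}
  D\ \le\ \sum_{x\text{ internal}}\sqrt{\alpha(i_x)}\;W(x).
\end{equation}
This notion is symmetric in $P$ and $Q$.

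\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] The constant $1$ is a bound for every pair, and $0$ is a bound for
$(P,P)$.
\item[(b)] Bounds for $(P_1,Q_1)$ and $(P_2,Q_2)$ on disjoint sets $I_1$ and
$I_2$ together form a bound for $(P_1\times P_2,\,Q_1\times Q_2)$.
\item[(c)] If $\alpha_j$ is a bound for $(P,Q_j)$ for each $j$, and $(\nu_j)$ is a
probability vector, then $\sum_j\nu_j\alpha_j$ is a bound for
$(P,\sum_j\nu_jQ_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the tree makes a query, its root contributes $1\ge D$. If it makes none,
or if $P=Q$, then $D=0$.

(b) We have $W=W_1W_2$, where $W_j(x)$ is computed from $P_j$, $Q_j$ and the
answers in $I_j$ on the way to $x$. Build a random decision tree on $I_1$ as
follows. Keep the queries to $I_1$. At a node $x$ that queries $I_2$, move to the
child $xa$ with probability $W_2(xa)/W_2(x)$, and stop with the remaining
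probability. A node $x$ survives with probability $W_2(x)$.
Apply~\eqref{eq:bound} for $(P_1,Q_1)$ to this tree and take expectations:
\[
 \sum_{x:\,i_x\in I_1}\big(W(x)-W(x0)-W(x1)\big)\le
 \sum_{x:\,i_x\in I_1}\sqrt{\alpha(i_x)}\,W(x).
\]
Add the corresponding inequality for $I_2$.

(c) Put $Q=\sum_j\nu_jQ_j$. By concavity of the square root,
$D(P,Q)\le\sum_j\nu_jD(P,Q_j)$. Apply~\eqref{eq:bound} to each term. At each
internal node, Cauchy--Schwarz gives
\[
 \sum_j\nu_j\sqrt{\alpha_j(i_x)P(x)Q_j(x)}\le
 \Big(\sum_j\nu_j\alpha_j(i_x)\Big)^{1/2}\sqrt{P(x)Q(x)} .
\]
\qed
\end{proof}

Fix the public data. For a prefix $u$ and a state $S$, let $P_u^S$ be the
distribution of the states of the stems below $u$ when the top-down process
starts from $u$ in state $S$.

\begin{lemma}\label{lem:decay}
If $u$ is at a stage boundary with $s$ stages remaining, then the constant
$K^{-s}$ is a bound for $(P_u^{\sH},P_u^{\sL})$.
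\end{lemma}
\begin{proof}
For $s=0$ use Lemma~\ref{lem:rules}(a). Let $s\ge1$, and let $w$ be a hiding gate
of stage $s$ below $u$. By the table, $P_w^{\sL}=P_w^{\sH}$. By (P1), $P_w^{\sO}$
is the product of the $P_{wz}^{\sL}$ over all branches $z$. The distribution
$P_w^{\sH}$ is a mixture, over the secret, of the same product with one factor
changed to $P_{wz}^{\sH}$.

By induction and Lemma~\ref{lem:rules}, the pair $(P_w^{\sH},P_w^{\sO})$ has a
bound $\alpha_w$ that equals $\prob[z_w=z]\,K^{-(s-1)}$ on the stems below $wz$,
where the probability refers to state $\sH$. Thus $\alpha_w\le K^{-(s-1)}$
always, and by (P2), $\alpha_w=K^{-s}$ if $w$ is unexposed.

Now $P_u^{\sH}$ is the product of the $P_w^{\sH}$ over all these gates $w$. The
distribution $P_u^{\sL}$ is a mixture, over the set of gates in state $\sO$, of
the same product with those factors changed to $P_w^{\sO}$. By
Lemma~\ref{lem:rules} again, $(P_u^{\sH},P_u^{\sL})$ has a bound that equals
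\[
  \prob[\,w\text{ is in state }\sO\mid u\text{ is in state }\sL\,]\cdot\alpha_w
\]
on the stems below $w$. If $w$ is unexposed, this is at most $\alpha_w=K^{-s}$.
If $w$ is exposed, it is at most $K^{-1}K^{-(s-1)}$ by (P3).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Compare any two choices of the pair of initial states, and first give the
algorithm access to $\G^*$. Fix the public data and the coins of the algorithm
and of $\G^*$. These have the same distribution for both choices. What remains
is a decision tree of depth at most $q$ that reads states of stems.

By Lemmas~\ref{lem:rules} and~\ref{lem:decay}, $K^{-m}$ is a bound for the two
distributions of these states. The values $W(x)$ at each depth sum to at most
$1$, so $D\le qK^{-m/2}\le0.01$. Total variation distance is at most $\sqrt{2D}$.
Now average over what was fixed and apply Lemma~\ref{lem:pointer} twice. With
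the true generator $\G$, the two output distributions are at distance at most
\[
  \sqrt{0.02}+q^2K^{-m}<0.15 .
\]

For (i), compare $(\sH,\sH)$ with $(\sL,\sL)$. The two counts do not depend on the
secrets, and by Lemma~\ref{lem:sizes} their ratio is at least $K^m>q^2$. An
algorithm achieving (i) would have output distributions at distance at least
$1/3$.

For (ii), compare $(\sH,\sL)$ with $(\sL,\sH)$. Since $K^m\ge10^4$, a uniform
witness begins with the bit in state $\sH$ with probability at least $0.99$. An
algorithm achieving (ii) would have output distributions at distance at least
$0.98-2/3>0.3$. Both conclusions contradict the bound $0.15$.\qed
\end{proof}

\section{Concluding Remarks}\label{sec:end}

In the prefix model, a near-uniform generator with constant $c\le1/4$ yields
approximate counting and almost-uniform generation with
$2^{\widetilde\Theta(n^{1/3})}$ calls, and no black-box method does better. The
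three factors in $n\approx k\cdot r\cdot m$ play parallel roles in the two proofs.
They are the length of a block, the number of blocks in a segment or stage, and
the number of segments or stages.

Three questions remain. For constant $c$, our exponents differ by a factor of
order $\log^{2/3}n$, and we do not know which is closer to the truth. Our lower
bound does not cover $c>1/4$, or generators with a two-sided guarantee such as
$\mathsf{UniGen}$~\cite{CMVc}, although the algorithm applies to both. Finally,
the lower bound does not cover calls that fix an arbitrary subset of the
variables, and the optimal exponent may be smaller when such calls are allowed.

\end{document}
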